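# NEARLY MINIMAX VARIANCE ESTIMATION UNDER LOCAL PRIVACY IN LIPSCHITZ REGRESSION MODELS WITH AN UNKNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the minimax rate for the error variance when each of $n$ regression observations is released through a sequentially interactive, $\alpha$-locally differentially private mechanism with $\alpha\le1$. The predictor has an unknown bounded density on $[0,1]^d$, the errors have exponential tails, and the regression function is Lipschitz. With $N=n\alpha^2\ge1$, the rate is $N^{-1/2}$ for $d\le2$, $N^{-10/27}$ for $d=3$, and $N^{-2(d+2)/\{(d+1)(d+4)\}}$ for $d\ge4$. More generally, we find the minimax exponent for Hölder smoothness $s\le1$ and for $s\ge d/2$. For every $s<d/2$ we prove that not knowing the design density costs a power of $N$.

*AMS subject classifications.* Primary 62G08; Secondary 62G20, 62C20, 68P27.

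*Keywords.* Variance estimation, multivariate regression, local differential privacy, minimax rate.

## 1. INTRODUCTION

Suppose that $n$ individuals hold independent, identically distributed pairs $(X_i,Y_i)$ satisfying

$$Y_i=m(X_i)+\epsilon_i\quad(1\le i\le n).\tag{1.1}$$

Here $X_i$ has density $f$ on $[0,1]^d$, and $\epsilon_i$ is independent of $X_i$ with mean zero and variance $\tau$. Both $m$ and $f$ are unknown. The variance $\tau$ is the smallest mean squared error with which the response can be predicted. We ask how well it can be estimated when every individual must randomize his or her data before releasing them.

When the data are available, one can average $(Y_i-Y_j)^2/2$ over pairs with close predictors. Lee, Kim and Park (2006) showed that one derivative of $m$ then gives the rate $n^{-1/2}+n^{-4/(d+4)}$. Their estimator never divides by a local estimate of $f$, and its rate does not depend on how smooth $f$ is. For Hölder smoothness $s\le1$, close pairs give $n^{-1/2}+n^{-4s/(d+4s)}$ (Robins *et al.*, 2008; Shen *et al.*, 2020). This is the classical rate for a quadratic functional with no nuisance density (compare Bickel and Ritov, 1988). Aronow and Lopatto (2026) proved it minimax in a model that lets the error law vary with the predictor. They also showed that in that model a rough design forces a slower rate when $1<s<d/4$; see also Dobriban *et al.* (2026).

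Under local privacy the statistician cannot see which predictors are close. The general minimax framework is that of Duchi *et al.* (2018). If $\alpha$ is the privacy level and $N=n\alpha^2$, then $m$ can be estimated with squared error $N^{-s/(s+d)}$ under regular designs (Györfi and Kroll, 2022). This squared error becomes the bias of a residual-based estimator of $\tau$.

The work closest to ours is that of Butucea *et al.* (2023), on the integrated square of a univariate density. They found the rate $N^{-1/2}+N^{-2s/(2s+1)}$, up to logarithms, for interactive mechanisms. In their procedure, one group of individuals releases a noisy density estimate and a second group evaluates it at its own data. Their problem has no nuisance density, and we know of no minimax result for $\tau$ under local privacy.

Taken together, these works suggest that for $s\le1$ the private rate should be $N^{-1/2}+N^{-2s/(d+2s)}$, whether or not $f$ is known. We show that this is correct for known $f$ and false for unknown $f$ whenever $s<d/2$. For $s\le1$, unknown bounded $f$ and errors with exponential tails, the minimax root mean squared error is $N^{-\gamma}$ up to powers of $\log n$, where

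$$\gamma=\begin{cases}\dfrac12,& d\le 2s,\\[2mm] \dfrac{2s(d+2s)}{d(d+6s)},& 2s\le d\le4s,\\[3mm] \dfrac{2s(d+2s)}{(d+s)(d+4s)},& d\ge4s.\end{cases}\tag{1.2}$$

The upper bound combines the ratio form of the estimator of Lee *et al.* (2006) with the two-group device of Butucea *et al.* (2023). It also needs a centering step, which removes the effect of $m$ at resolutions where $m$ cannot be estimated accurately.

Lower bounds for interactive goodness-of-fit testing (Berrett and Butucea, 2020; Acharya *et al.*, 2022) compare one law with a mixture. Ours compares two mixtures. Fine oscillations of $f$, multiplied by a coarse component of $m$, conceal the fine component of $m$. A matrix concentration inequality under the posterior distribution shows that interaction cannot undo this.

## 2. RESULTS

Fix $s>0$, $L>0$ and $B>1$, and put $\ell=\lceil s\rceil-1$. Conditions (A) are the following.

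- The partial derivatives of $m$ of orders $0,\ldots,\ell$ are bounded by $L$, and those of order $\ell$ are Hölder with exponent $s-\ell$ and constant $L$.
- The design density satisfies $f\le B$.
- The errors satisfy $Ee^{|\epsilon|}\le B$. In particular, $\tau\le2B$.

Individual $i$ releases $Z_i$, with values in a standard Borel space, drawn from a kernel $Q_i(\cdot\mid X_i,Y_i,Z_1,\ldots,Z_{i-1})$. The mechanism is *$\alpha$-private* if

$$Q_i(\cdot\mid x,y,z_1,\ldots,z_{i-1})\le e^\alpha Q_i(\cdot\mid x',y',z_1,\ldots,z_{i-1})$$

for all values of the arguments. Throughout, $n^{-1/2}\le\alpha\le1$ and $N=n\alpha^2$. The constants $c$, $C$ and $n_0$ depend only on $(s,d,L,B)$.

Write $\beta=2s/d$. For $\beta<1$ put $\kappa=\gamma/\beta$ and $\kappa_*=\max\{1/(2+\beta),\,1-\kappa\}$. The first entry attains this maximum exactly when $\beta\le1/2$. Substitution in (1.2) gives

$$\kappa_*<\frac12<\kappa<\frac1{1+\beta},\qquad 2\gamma=1-\kappa+\beta\kappa_*.\tag{2.1}$$

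A *cell of level $j$* is one of the $K_j=2^{jd}$ cubes in the dyadic partition of side $2^{-j}$. Let $J$ be the largest level with $K_J\le N^{1/2}(\log n)^{-a_1}$. If $N<(\log n)^{a_2}$ we set $\hat\tau=0$. The constants $a_1$ and then $a_2$ are chosen sufficiently large.

Otherwise, clip the responses to $|y|\le L+4\log n$. Put $R=\lceil(\log n)^{2\ell+4}\rceil$ and $T=\lceil2R\log n\rceil$, and form $T$ disjoint groups of $\lfloor n/T\rfloor$ individuals. The estimator is built from three operations.

*Measurement.* Let $q(x,y)$ be a vector-valued function chosen from earlier releases, and let $b$ be the supremum of its $\ell_1$ norm over the clipped sample space. Each member of an unused group releases $q(X_i,Y_i)$ with independent Laplace noise of scale $2b/\alpha$ added to each coordinate. The group average is the measurement of $Eq(X,Y)$. Every release below has this form, so the whole mechanism is $\alpha$-private.

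*Trimming.* Measure the probabilities of the cells of level $J$, and extend the result additively to a set function $\hat P$. Put $\delta_j=1/\{6(J+1)K_j\}$ and start with $G=[0,1]^d$. As long as some cell $A$ of a level $j\le J$ meets $G$ and has $\hat P(A\cap G)<2\delta_j$, remove it from $G$. For the final set $G$ write

$$\langle u,v\rangle=E\{u(X,Y)v(X,Y)1_G(X)\}.$$

*Centering from level $k$.* Let $\phi_j(x)$ be the vector with entries $1_A(x)\{2^j(x-x_A)\}^\nu$. Here $A$ ranges over the cells of level $j$ that meet $G$, $x_A$ is the lower corner of $A$, and $\nu$ ranges over the $D$ multi-indices of degree at most $\ell$. Put $\omega_j=K_j/(DB)$. Given a scalar function $q$, visit the levels $j=k,k-1,\ldots,0$ in this order. At each level repeat the following step $R$ times: measure $\langle q,\phi_j\rangle$, obtaining $\hat r$, and replace $q$ by $q-\omega_j\phi_j^\top\hat r$. Denote the final function by $q^\circ$.

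After trimming, we choose functions $w,g,q$ and a level $k$ as follows. If $s\ge d/2$, take $w=q=y$, $g=1$ and $k=J$.

If $s\le1$ and $s<d/2$, let $j_0,j_1,j_2$ be the first levels at which $K_j$ reaches $N^{1/(2+\beta)}$, $N^{1-\kappa}$ and $N^\kappa$, respectively, and put $K=K_{j_2}$. On each cell $A$ of level $j_0$ meeting $G$, let $\hat m$ be the ratio of measurements of $\langle y,1_A\rangle$ and $\langle1,1_A\rangle$. Set $w=y-\hat m(x)$. Then measure

$$p_A=\langle1,1_A\rangle,\qquad w_A=\langle w,1_A\rangle$$

for all cells $A$ of level $j_2$. Each of these two stages is one vector measurement. For $x\in A$ define

$$g(x)=K\hat p_A,\qquad q(x,y)=K\{\hat p_A\,w(x,y)-\hat w_A\},$$

and take $k=j_1$.

In both cases, center $q$ from level $k$ and put

$$\hat\tau=\frac{\text{measurement of }\langle q^\circ,w\rangle}{\text{measurement of }\langle g,1\rangle},\quad\text{truncated to }[0,2B].\tag{2.2}$$

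Undefined ratios are set to zero. In the second case, with exact measurements and no centering, the ratio is the conditional mean of $(Y_1-Y_2)^2/2$ given that $X_1$ and $X_2$ lie in the same small cell of $G$. So (2.2) is a private version of the close-pair estimator.

**THEOREM 1.** *Suppose that $s\le1$ or $s\ge d/2$. For $n\ge n_0$, uniformly under the conditions (A),*

$$\{E(\hat\tau-\tau)^2\}^{1/2}\le N^{-\gamma}(\log n)^C.$$

**THEOREM 2.** *Let $s>0$ and $n\ge n_0$. For every $\alpha$-private mechanism and every estimator $\tilde\tau$ based on $Z_1,\ldots,Z_n$,*

$$\sup_{(A)}\{E(\tilde\tau-\tau)^2\}^{1/2}\ge cN^{-\gamma}(\log n)^{-3/2}.$$

*This remains true if the errors are known to be normal.*

To isolate the role of the design, let $\mathcal R_n(f)$ be the minimax root mean squared error under (A) when $f$ is fixed and may be used by the $\alpha$-private mechanism and by the estimator.

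**THEOREM 3.** *Let $s>0$ and $\gamma_0=\min\{1/2,\,2s/(d+2s)\}$. For $n\ge n_0$,*

$$cN^{-\gamma_0}(\log n)^{-3/2}\le\sup_{f\le B}\mathcal R_n(f)\le N^{-\gamma_0}(\log n)^C.$$

By (2.1), $\gamma<\gamma_0$ whenever $s<d/2$. In that range an unknown design is therefore harder, by a power of $N$, than the hardest known design. The exponent $1/2$ is attainable exactly when $s\ge d/2$. Table 1 shows the Lipschitz case.

**TABLE 1** *Exponents of the root mean squared error for $s=1$ and fixed $\alpha$.*

| | $d\le2$ | $d=3$ | $d=4$ | $d>4$ |
|---|---|---|---|---|
| No privacy, close pairs | $1/2$ | $1/2$ | $1/2$ | $4/(d+4)$ |
| Private, $f$ known | $1/2$ | $2/5$ | $1/3$ | $2/(d+2)$ |
| Private, $f$ unknown | $1/2$ | $10/27$ | $3/10$ | $2(d+2)/\{(d+1)(d+4)\}$ |

The exponent has a simple interpretation. Pairing within $K$ cells gives bias $K^{-\beta}$. If the effect of $m$ has been removed down to a resolution of $K_*$ cells, privacy noise contributes $(K/N)^{1/2}K_*^{-\beta/2}$. Estimating $m$ reaches $K_*=N^{1/(2+\beta)}$, while centering reaches $K_*=N/K$. Balancing with the larger of the two gives (2.1). The same two limits appear in the proof of Theorem 2.

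For $1<s<d/2$ we do not have an upper bound matching Theorem 2. The powers of $\log n$ are not claimed to be sharp, and the estimator uses $(s,L,B)$. The densities in the lower bound vanish on part of the cube, as do those of Shen *et al.* (2020), so Theorem 2 makes no claim about densities bounded away from zero.

## 3. PROOF OF THEOREM 1

We may assume $N\ge(\log n)^{a_2}$, since otherwise the assertion is trivial. Conditioning each error on $|\epsilon_i|\le4\log n$ changes the law of the sample by $O(n^{-3})$ in total variation. It changes the error mean and variance by $O(n^{-1})$, and the mean can be absorbed into $m$. Since $\hat\tau$ is bounded, we may therefore assume that clipping never acts.

Write $U\prec V$ for $|U|\le(\log n)^CV$. Let $e$ be the error of a measurement with bound $b$, and let $v$ be a vector determined by the true law and earlier measurements. With conditional probability at least $1-n^{-5}$,

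$$v^\top e\prec b|v|N^{-1/2}.\tag{3.1}$$

For the sampling error this is Hoeffding's inequality, because $|v^\top q|\le b|v|$. For the added noise, note that a linear combination $\xi$ of independent standard Laplace variables with a unit coefficient vector has $Ee^{\pm\xi/2}\le4/3$.

We use (3.1) for fewer than $n^2$ choices of a measurement and a vector, including all coordinate vectors. We work on the event that all these bounds hold. Its complement contributes $O(n^{-3})$ to the mean squared error. Suprema of functions are taken over $x\in G$ and clipped $y$.

### 3.1. Trimming

For large $a_1$, each probability of level $J$ is measured to within $\delta_J$. The error on any union of such cells inside a cell of level $j$ is then at most $\delta_j$. A removal at level $j$ thus costs probability at most $3\delta_j$, and each cell is removed at most once. Hence

$$P(X\in G)\ge\tfrac12,\qquad \delta_j\le P(X\in A\cap G)\le B/K_j\tag{3.2}$$

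for every cell $A$ of level $j\le J$ that meets $G$.

The matrix $H_j=\langle\phi_j,\phi_j^\top\rangle$ is block diagonal with blocks of size $D$, and

$$c(\log n)^{-2\ell-2}I\preceq\omega_jH_j\preceq I.\tag{3.3}$$

The upper bound follows by taking the trace of a block. For the lower bound, rescale the cell to the unit cube and put $\delta=1/\{6(J+1)\}$. By (3.2), $f1_G\ge\delta/2$ on a set of volume at least $\delta/(2B)$. The inequality of Brudnyi and Ganzburg (1973) states that a polynomial $\pi$ of degree at most $\ell$ satisfies

$$\sup_{[0,1]^d}|\pi|\le\{4d/\operatorname{vol}(S)\}^\ell\sup_S|\pi|$$

for each $S\subset[0,1]^d$ of positive volume. Thus $|\pi|\ge c\delta^\ell\sup_{[0,1]^d}|\pi|$ outside a set of volume $\delta/(4B)$. Integrating $\pi^2f1_G$ gives (3.3).

Let $\Pi_j$ be the $\langle\cdot,\cdot\rangle$-projection onto the span of the entries of $\phi_j$, with $\Pi_{-1}=0$, and let $\|\cdot\|$ be the associated norm. These spaces are nested, and $\Pi_jy=\Pi_jm$. From (3.3) and Taylor's theorem,

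$$\sup|\Pi_jq|\prec\sup|q|,\qquad\|(I-\Pi_j)m\|\le CK_j^{-\beta/2}.\tag{3.4}$$

### 3.2. Centering

Let $\sup|q|\le b$ and $k\le J$, and let $w$ be determined before centering begins. We show that $\sup|q^\circ|\prec b$ and

$$\langle q^\circ,w\rangle-\langle q,(I-\Pi_k)w\rangle\prec bN^{-1/2}\sum_{j=0}^kK_j^{1/2}\|(\Pi_j-\Pi_{j-1})w\|.\tag{3.5}$$

Let $b^*$ be the largest supremum norm of any function occurring during centering. At level $j$, denote the successive functions by $q_0,\ldots,q_R$ and the measurement errors by $e_1,\ldots,e_R$. With $r_t=\langle q_t,\phi_j\rangle$ and $U=I-\omega_jH_j$,

$$q_t=(I-\Pi_j)q_0+\phi_j^\top H_j^{-1}r_t,\qquad r_t=U^tr_0-\sum_{i=1}^tU^{t-i}\omega_jH_je_i.\tag{3.6}$$

By (3.3), $\|U\|\le1$ and $\|U^R\|\le n^{-5}$. Also $|r_0|\le Db^*$. So (3.1) gives, for a vector $v$ determined before centering,

$$v^\top r_R\prec b^*|v|N^{-1/2}.\tag{3.7}$$

In particular, $\psi_j=\phi_j^\top H_j^{-1}r_R$ satisfies $\sup|\psi_j|\prec b^*K_jN^{-1/2}$.

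Since the spaces are nested, induction on the levels shows that the function obtained on completing level $j$ is

$$(I-\Pi_k)q+\sum_{i=j+1}^k(I-\Pi_{i-1})\psi_i+\psi_j.\tag{3.8}$$

By (3.4), its supremum norm is $\prec b+b^*K_JN^{-1/2}$. The same bound holds for the intermediate functions in (3.6), because the matrices there are block diagonal and the entries of $r_0$ are at most $B\sup|q_0|/K_j$. Thus

$$b^*\le(\log n)^C(b+b^*K_JN^{-1/2}),$$

where $C$ does not depend on $a_1$. Taking $a_1>C$ gives $b^*\prec b$.

By (3.8) with $j=0$, the left side of (3.5) equals $\sum_j\langle\psi_j,(\Pi_j-\Pi_{j-1})w\rangle$. Write $(\Pi_j-\Pi_{j-1})w=\phi_j^\top v_j$. The $j$th term is then $v_j^\top r_R$, and (3.3) gives $|v_j|\prec K_j^{1/2}\|(\Pi_j-\Pi_{j-1})w\|$. Now (3.5) follows from (3.7).

### 3.3. The risk

Suppose first that $\beta\ge1$. By (3.4) and (3.5),

$$\langle q^\circ,y\rangle-\tau P(X\in G)\prec K_J^{-\beta}+N^{-1/2}\sum_{j\le J}K_j^{(1-\beta)/2}\prec N^{-1/2}.$$

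The final measurements have errors $\prec N^{-1/2}$, so (3.2) proves the theorem in this case.

Now let $s\le1$ and $\beta<1$. By (2.1), $j_0,j_1\le J\le j_2$ when $a_2$ is large. Put $K_*=\max(K_{j_0},K_{j_1})$, $\rho=m-\hat m$ and $\tilde\rho=(I-\Pi_{j_1})\rho$. From (3.1) and (3.2),

$$\sup|\rho|\prec K_{j_0}^{-\beta/2}+K_{j_0}N^{-1/2}\prec K_{j_0}^{-\beta/2}.$$

Since $\ell=0$, each $\Pi_j$ averages over cells, and $(I-\Pi_j)\rho=(I-\Pi_j)m$ for $j\ge j_0$. Consequently

$$\sup|\tilde\rho|\prec K_*^{-\beta/2},\qquad\|(\Pi_j-\Pi_{j-1})w\|\prec\max(K_j,K_{j_0})^{-\beta/2}.\tag{3.9}$$

We have $w=\epsilon+\rho$ and $(I-\Pi_{j_1})w=\epsilon+\tilde\rho$. Summing over cells of level $j_2$ gives

$$\langle q,(I-\Pi_{j_1})w\rangle-\tau\langle g,1\rangle=K\sum_A\{\hat p_A\langle\rho\tilde\rho,1_A\rangle-\hat w_A\langle\tilde\rho,1_A\rangle\}.\tag{3.10}$$

On each such cell, $\rho$ and $\tilde\rho$ differ from $m$ by constants. With $p_A,w_A$ in place of $\hat p_A,\hat w_A$, the right side of (3.10) is therefore

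$$K\sum_Ap_A^2\operatorname{Var}\{m(X)\mid X\in A\}\le CK^{-\beta}.$$

By (3.1), (3.9) and $\sum_Ap_A^2\le B/K$, the measurement errors change it by an amount $\prec(K/N)^{1/2}K_*^{-\beta/2}$.

Next, $\sup|q|+\sup|g|\prec KN^{-1/2}$, because $K\ge N^{1/2}$. By (3.9), the error in (3.5) is

$$\prec\frac KN\sum_{j\le j_1}K_j^{1/2}\max(K_j,K_{j_0})^{-\beta/2}\prec(K/N)^{1/2}K_*^{-\beta/2}.$$

The two final measurements have errors $\prec K/N$.

Finally, $K\sum_Ap_A^2\ge1/4$ by (3.2) and the Cauchy–Schwarz inequality, while $\langle g,1\rangle-K\sum_Ap_A^2\prec(K/N)^{1/2}$ by (3.1). For large $a_2$ the denominator in (2.2) thus exceeds $1/8$. Altogether,

$$\hat\tau-\tau\prec K^{-\beta}+(K/N)^{1/2}K_*^{-\beta/2}+K/N\prec N^{-\gamma},$$

where the last step is (2.1). ∎

## 4. PROOF OF THEOREM 2

### 4.1. Reduction to Gaussian answers

Let $p$ be the density of $(X,Y)$. Consider an experiment with $M=8n$ rounds. In round $r$ the statistician chooses a function $q_r$ with $|q_r|\le b=20\alpha(\log n)^{1/2}$, using the earlier answers and an independent random seed. The answer is

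$$W_r=\int q_rp+\zeta_r,\tag{4.1}$$

with independent standard normal $\zeta_r$. This experiment can simulate any $\alpha$-private mechanism with total variation error $o(1)$, uniformly in $p$. The argument adapts the rejection sampling of Kasiviswanathan *et al.* (2011).

Given the earlier releases, let $\nu$ be the law of $Z_i$ at one fixed data point. Then $Q_i$ has a jointly measurable density $l(z\mid x,y)\in[e^{-\alpha},e^\alpha]$ with respect to $\nu$, and $Z_i$ has density $\bar l(z)=\int l(z\mid\cdot)p$. Draw $z$ from $\nu$ and accept it with probability $\bar l(z)/4$. An accepted draw has the correct law. Each trial succeeds with probability $1/4$, so $M$ trials yield all $n$ releases except with probability $e^{-cn}$.

To imitate a trial, put $a=10(\log n)^{1/2}$ and $q_r=a\{l(z\mid\cdot)-1\}$. Accept with probability $(1+W_r/a)/4$, truncated to $[0,1]$. Before truncation this has mean $\bar l(z)/4$, and truncation requires $|\zeta_r|>a/e$. The error per trial is therefore $O(n^{-4})$.

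It suffices to prove the lower bound for (4.1). We fix the seed, since all bounds below are uniform in it. Put

$$N'=Mb^2=3200\,N\log n,$$

and choose $\tau_0>0$ so small that normal errors of variance at most $\tau_0$ satisfy (A).

For $m=0$ and $f=1$, the laws of $W=(W_1,\ldots,W_M)^\top$ at variances $\tau_0$ and $\tau_0-\Delta$ have Kullback–Leibler divergence at most $CN'\Delta^2$. Taking $\Delta=c(N')^{-1/2}$ proves the theorem for $\beta\ge1$. From now on $\beta<1$.

### 4.2. A path of priors

Let $K$ and $K_*$ be the smallest powers of $2^d$ that are at least $(N')^\kappa$ and $(N')^{\kappa_*}$, and put $\Gamma=N'/K$. By (2.1),

$$\Gamma\le K_*\le K\le n^2,\qquad N'\le K_*^{2+\beta},\qquad K^{-\beta}(\Gamma K_*^\beta)^{1/2}\le C.\tag{4.2}$$

The *core* of a cube is the concentric cube of relative volume $B^{-1/8}$. Divide $[0,1]^d$ into $K_*$ congruent coarse cubes, and divide the core of each into $K/K_*$ congruent fine cubes. Let $i(j)$ index the coarse cube containing the $j$th fine cube.

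Let $\Phi_i$ and $\Psi_j$ be rescalings of one smooth bump to the coarse and fine cubes. Each is supported inside its cube and equals one on the core. Let $\chi_j\le KB^{1/2}$ be a smooth probability density supported in the core of the $j$th fine cube.

With constants $c_1,c_2,c_3$ chosen small in this order, put

$$\sigma^2=\frac{c_1}{\log n},\qquad\eta^2=\frac{c_2K_*^{-\beta}}{\log n},\qquad\Delta=\frac{c_3K^{-\beta}}{\log n},\qquad k=\lceil1/\beta\rceil.$$

For $0\le t\le\Delta$ take normal errors of variance $\tau_0-t$, and

$$f=K^{-1}\sum_j(1+u_j)\chi_j,\qquad m=\sum_i\mu_i\Phi_i+\sum_j\theta_j\Psi_j.$$

Here $u=u'+u''$, and the following variables are independent:

- $u'$ and $u''$ are $N(0,\Sigma)$, where $\Sigma=\sigma^2(I-\mathbf 1\mathbf 1^\top/K)$;
- each $\mu_i$ is uniform on $\Lambda=\{0,\eta/k,\ldots,\eta\}$;
- each $\theta_j$ is $N(0,t)$.

Always $\int f=1$. For small $c_1$ we have $\max_j|u_j|\le\min(1,B^{1/2}-1)$ except with probability $n^{-20}$, and then $0\le f\le B$. The Hölder norm of $m$ is at most $C(\eta K_*^{\beta/2}+\max_j|\theta_j|K^{\beta/2})$. For small $c_3$, (A) therefore holds with probability $1-o(1)$. The experiment (4.1) is defined for signed $p$ as well, so we do not condition on this event.

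Let $h_t$ be the marginal density of $W$. We shall show that

$$\int|\partial_th_t|\le C\eta^{-1}(\Gamma\log n)^{1/2}\qquad(0<t<\Delta),\tag{4.3}$$

with $C$ independent of $c_3$. By (4.2) this gives $\int|h_\Delta-h_0|\le Cc_3\le1/2$. The usual testing inequality then shows that every estimator errs by at least $\Delta/2$, with probability at least $1/4$, at some model satisfying (A). Since $\Delta\ge cN^{-\gamma}(\log n)^{-3/2}$, the theorem follows.

### 4.3. The derivative along the path

Let $\varphi_\tau$ be the $N(0,\tau)$ density. Define $F_j(z)\in\mathbb R^M$ by

$$F_{rj}(z)=K^{-1}\iint q_r(x,y)\chi_j(x)\varphi_\tau(y-z)\,dx\,dy.$$

Its $r$th entry depends on $W$ only through $W_1,\ldots,W_{r-1}$. For $\tau\in[\tau_0/2,\tau_0]$ and each fixed order $l$,

$$|F_j|^2\le\Gamma/K,\qquad|F_j^{(l)}|^2\le C\Gamma/K,\qquad\partial_\tau F_j=\tfrac12F_j''.\tag{4.4}$$

On the support of $\chi_j$, the regression function equals $m_j=\mu_{i(j)}+\theta_j$. Let $F$ and $\dot F$ be the matrices with columns $F_j(m_j)$ and $F_j'(m_j)$. Writing $\varphi$ for the standard normal density on $\mathbb R^M$, we have

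$$h_t(W)=E\,\varphi\{W-F(\mathbf 1+u)\},$$

where the expectation is over the prior with $W$ held fixed.

Differentiation in $t$ applies the operator $\frac12\sum_j\partial_{m_j}^2-\partial_\tau$ under the expectation. This is legitimate because the derivatives involved are bounded by polynomials in $|u|$. By the last identity in (4.4), the terms containing $F_j''$ cancel. What remains is

$$\partial_th_t(W)=\frac12E\sum_j(1+u_j)^2\,\partial_{v_j}^2\varphi\{W-F(\mathbf 1+u)-\dot Fv\}\Big|_{v=0}.\tag{4.5}$$

Put $\xi_j=(1+2u_j')^2-2\Sigma_{jj}$. Since $u'-u''$ is independent of $u$, we have $E(\xi_j\mid u)=(1+u_j)^2$. So $\xi_j$ may replace $(1+u_j)^2$ in (4.5). The weights then no longer involve $u''$, which can be integrated out. Define

$$\Omega=I+F\Sigma F^\top,\qquad V=\dot F^\top\Omega^{-1}\dot F,\qquad S=\dot F^\top\Omega^{-1}\{W-F(\mathbf 1+u')\}.$$

Gaussian convolution gives

$$E_{u''}\varphi\{W-F(\mathbf 1+u)-\dot Fv\}=\exp(v^\top S-\tfrac12v^\top Vv)\,E_{u''}\varphi\{W-F(\mathbf 1+u)\}.$$

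The left side integrates to one in $W$, as one sees by integrating $W_M,\ldots,W_1$ in turn. The last factor on the right is the conditional density of $W$ given $(\mu,\theta,u')$. Hence, under the joint law of the parameters and $W$,

$$E\{\exp(v^\top S-\tfrac12v^\top Vv)\mid\mu,\theta,u'\}=1\qquad(v\in\mathbb R^K),\tag{4.6}$$

$$\int|\partial_th_t|\le\frac12E\Big|\sum_j\xi_j(S_j^2-V_{jj})\Big|.\tag{4.7}$$

We bound (4.7) by the method of mixtures (de la Peña *et al.*, 2009). Consider any pair $(S,V)$ with $V\succeq0$, $\operatorname{tr}V\le\Gamma_1$ and $E\exp(v^\top S-\frac12v^\top Vv)=1$ for all $v$. We claim that $U=|S|^2-\operatorname{tr}V$ satisfies, for every $\lambda>0$,

$$E|U|\le10(\Gamma_1\lambda)^{1/2}+13\Gamma_1P(\|V\|>\lambda)^{1/2}.\tag{4.8}$$

It is enough to treat $\lambda\le\Gamma_1$. Averaging over $v\sim N(0,aI)$ gives

$$E\big[\det(I+aV)^{-1/2}\exp\{\tfrac a2S^\top(I+aV)^{-1}S\}\big]=1.$$

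When $\|V\|\le\lambda$, the logarithm of the integrand is at least $a(U-a\lambda\Gamma_1)/\{2(1+a\lambda)\}$. With $a=(\Gamma_1\lambda)^{-1/2}$, Markov's inequality yields

$$P\{U>(1+4x)(\Gamma_1\lambda)^{1/2},\ \|V\|\le\lambda\}\le e^{-x}\qquad(x\ge0).$$

Thus $E(U_+1_{\{\|V\|\le\lambda\}})\le5(\Gamma_1\lambda)^{1/2}$, and the case $\lambda=\Gamma_1$ gives $EU_+^2\le41\Gamma_1^2$. Since $V$ is bounded, the assumed identity can be differentiated twice at $v=0$, which gives $EU=0$. So $E|U|=2EU_+$, and the Cauchy–Schwarz inequality proves (4.8).

In our setting $\operatorname{tr}V\le C\Gamma$ by (4.4). Also $\xi^*=\max_j|\xi_j|$ has bounded second moment, since $\sigma^2\log K\le C$. Let $D_\pm$ be diagonal with entries $\{(\xi_j)_\pm/\xi^*\}^{1/2}$. By (4.6), inequality (4.8) applies conditionally to $(D_\pm S,D_\pm VD_\pm)$. Combining this with (4.7), we obtain

$$\int|\partial_th_t|\le C(\Gamma\lambda)^{1/2}+C\Gamma P(\|V\|>\lambda)^{1/2}.\tag{4.9}$$

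To prove (4.3), it remains to show that

$$P(\|V\|>C\eta^{-2}\log n)\le n^{-10}.\tag{4.10}$$

### 4.4. Proof of (4.10)

We first show that the answers leave every $\mu_i$ uncertain. Fix all parameters, with $\max_j|u_j|\le1$. Replacing $\mu_i$ by another point of $\Lambda$ changes the conditional mean of $W_r$ by a predictable amount $d_r$ with $|d_r|\le Cb\eta/K_*$. By (4.2),

$$\sum_rd_r^2\le CN'\eta^2/K_*^2\le Cc_2/\log n.$$

The corresponding log likelihood ratio is $\sum_r(d_r\zeta_r-d_r^2/2)$. For small $c_2$, the exponential martingale bound places it in $[-1,1]$ except with probability $n^{-20}$.

Let $\mathcal A_i$ be the event that the conditional law of $\mu_i$, given $W,u,\theta$ and all other $\mu_l$, puts mass at least $\pi_0=e^{-2}/(k+1)$ on every point of $\Lambda$. Bayes' formula gives $P(\mathcal A_i^c)\le Cn^{-20}$. Let $\mathcal F_i$ be generated by $W,u,\theta,\mu_1,\ldots,\mu_i$. Then

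$$P(\mu_i=z\mid\mathcal F_{i-1})\ge\pi_0P(\mathcal A_i\mid\mathcal F_{i-1})\qquad(z\in\Lambda).$$

By Markov's inequality and a union bound, except with probability $Cn^{-18}$,

$$P(\mu_i=z\mid\mathcal F_{i-1})\ge\pi_0/2\quad\text{for all }i\text{ and all }z\in\Lambda.\tag{4.11}$$

Next, append the constant coordinate $(\Gamma/K)^{1/2}$ to $F_j(z)$ and call the result $\tilde F_j(z)$. This coordinate will account for the constraint $\sum_ju_j=0$. Put

$$\Xi_i=\sum_{j:\,i(j)=i}\tilde F_j(m_j)\tilde F_j(m_j)^\top,\qquad\bar\Xi_i=E(\Xi_i\mid\mathcal F_{i-1}).$$

The functions $F_j(\cdot)$ are $\mathcal F_0$-measurable, so $\Xi_i$ is $\mathcal F_i$-measurable. By (4.2) and (4.4), $0\preceq\Xi_i\preceq(2\Gamma/K_*)I\preceq2I$.

We use the matrix martingale method of Tropp (2011). As shown there, Lieb's concavity theorem gives

$$E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log Ee^Z)$$

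for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Z$. Since $e^{-x/2}\le1-x/4$ on $[0,2]$, operator monotonicity of the logarithm gives $\log E(e^{-\Xi_i/2}\mid\mathcal F_{i-1})\preceq-\bar\Xi_i/4$. Therefore $\operatorname{tr}\exp\{\sum_{l\le i}(\bar\Xi_l/4-\Xi_l/2)\}$ is a supermartingale starting at $M+1$. Except with probability $(M+1)n^{-12}$,

$$\sum_i\bar\Xi_i\preceq2\sum_i\Xi_i+48(\log n)I.\tag{4.12}$$

Suppose that (4.11) and (4.12) hold. Given $v\in\mathbb R^M$, form $\tilde v$ by appending the coordinate $-(K\Gamma)^{-1/2}\sum_jv^\top F_j(m_j)$. Then

$$|\tilde v|^2\le2|v|^2,\qquad\sum_i\tilde v^\top\Xi_i\tilde v=\sigma^{-2}v^\top F\Sigma F^\top v.\tag{4.13}$$

By scaling and equivalence of norms, every polynomial $\pi$ of degree at most $k$ satisfies $\eta^2\sup_{[0,\eta]}|\pi'|^2\le C\sum_{z\in\Lambda}\pi(z)^2$. Apply this to the Taylor polynomial of $z\mapsto\tilde v^\top\tilde F_j(z+\theta_j)$, and bound the remainders by (4.4). This gives

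$$\eta^2\{v^\top F_j'(m_j)\}^2\le C\sum_{z\in\Lambda}\{\tilde v^\top\tilde F_j(z+\theta_j)\}^2+C\eta^{2k+2}(\Gamma/K)|v|^2.$$

Sum over $j$, noting that $\eta^{2k+2}\Gamma\le\Gamma/K_*\le1$. Using (4.11), and then (4.12) and (4.13), we find

$$\eta^2|\dot F^\top v|^2\le C\sum_i\tilde v^\top\bar\Xi_i\tilde v+C|v|^2\le C(\log n)\,v^\top\Omega v.$$

This holds for all $v$ simultaneously. Since $\|V\|=\sup_{v\ne0}|\dot F^\top v|^2/(v^\top\Omega v)$, we have proved (4.10), and hence the theorem. ∎

## 5. PROOF OF THEOREM 3

For $\beta\ge1$, use Theorem 1 and the two-point argument of Section 4.1, in which $f=1$. Suppose now that $\beta<1$.

For the lower bound, use the construction of Section 4.2 with $K_*=1$, $\mu=0$, $\sigma=0$ and $K\asymp(N')^{1/(1+\beta)}$. The density $f$ is then fixed. Since $\|V\|\le\operatorname{tr}V\le C\Gamma$, inequality (4.9) gives

$$\int|h_\Delta-h_0|\le C\Delta\Gamma\le Cc_3.$$

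The same testing argument yields a risk of at least $c\Delta\ge cN^{-\gamma_0}(\log n)^{-3/2}$.

For the upper bound we follow the two-stage idea of Butucea *et al.* (2023). Choose $J$ with $K_J\asymp N^{1/(1+\beta)}$, and trim using the true cell probabilities. Then (3.2)–(3.4) hold, and $H_j$ and $\Pi_j$ are known. For each $j\le J$, let $\hat r_j$ be a measurement of $\langle y,\phi_j\rangle$, with error $e_j$. Put

$$\hat m=\sum_{j=0}^J(I-\Pi_{j-1})\,\phi_j^\top H_j^{-1}\hat r_j.$$

By (3.1), (3.3) and (3.4), $\sup|\hat m|\prec K_JN^{-1/2}$. Write $(\Pi_j-\Pi_{j-1})m=\phi_j^\top v_j$, so that $|v_j|\prec K_j^{(1-\beta)/2}$. Then

$$\langle y-\hat m,y\rangle=\tau P(X\in G)+\|(I-\Pi_J)m\|^2-\sum_jv_j^\top e_j.$$

Measure the left side, divide by $P(X\in G)$ and truncate to $[0,2B]$. Outside an event of probability $O(n^{-3})$, the error of this estimator is

$$\prec K_J^{-\beta}+K_J^{(1-\beta)/2}N^{-1/2}+K_J/N\prec N^{-\beta/(1+\beta)}=N^{-\gamma_0}.\qquad∎$$
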